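\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,float,fullpage}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{Exact Anytime Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Markov chain Monte Carlo algorithm is stopped at a real-time deadline, and its compute times depend on its states, the last state is biased. The known multiple chain correction is valid in the limit of long deadlines, on a machine whose timing does not change. This work removes the bias exactly, at every deadline, with one chain: return the \emph{middle} of the completed path. For Metropolis--Hastings and pseudomarginal algorithms, this preserves the target however the cost of evaluating it depends on the state, and however the speed of the processor varies with outside load. The only other change is to evaluate the initial state once more. The result follows from an optional stopping theorem for the weighted median of a reversible path, which has the Metropolis rule as its one-step case. We characterise all exact rules that use only the number of completed steps. Among them the midpoint travels furthest, and the best exactly unbiased average has $27\%$ more asymptotic variance than the ordinary one. If work can be counted, another exact rule keeps almost the whole path. With no assumption on compute times, exactness is impossible, but the midpoint still converges geometrically under a spectral gap. Applications include a forward-only Hamiltonian sampler that can be interrupted mid-trajectory, and sequential Monte Carlo with hard deadlines on its moves and an unbiased normalising constant.
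\end{abstract}

\section{Introduction}

Monte Carlo computations are often stopped by a clock. Processors must meet for a resampling or exchange step, a job reaches its time limit, or a controller needs an answer. The cost of a Markov chain Monte Carlo (MCMC) step commonly depends on the states involved, as when a likelihood requires an adaptive numerical solver. The number of steps completed is then correlated with the path. The last state has the wrong distribution even if the chain starts in equilibrium, and the error persists as the deadline grows.

\citet{MSL} identified this length bias. They proposed to interleave $K+1$ chains and discard the one being updated at the deadline. Their guarantee concerns the equilibrium of the real-time process. To use it at a finite deadline, the extra chain must start from an unknown length-biased distribution, so their sequential Monte Carlo (SMC) moves are justified only in the limit of long budgets. Their discussion leaves three questions. Can an algorithm be designed so that interrupting it yields the target? They expect this to need some knowledge of the compute time distribution. Can the assumption of time-homogeneous compute times be relaxed? And what survives of the theory of SMC?

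The first contribution of this work is an exact solution. If $N(t)$ steps of a Metropolis--Hastings chain are complete at time $t$, and the clock is charged for evaluating the initial state, then
\[
X_0\sim\pi\quad\Longrightarrow\quad X_{\lceil N(t)/2\rceil}\sim\pi\qquad\text{for every }t\geq0 .
\]
Throughout, \emph{exact} means that the target $\pi$ is preserved in this sense. The cost of evaluating a state may be random, unknown and without finite mean. The processor may slow down, pause and resume, and the deadline need not be announced. An interrupted run is therefore an ordinary $\pi$-invariant Markov kernel, and can be used wherever such a kernel is required. Behind this is an optional stopping theorem that applies to any stopping criterion that is symmetric under reversal of the path.

The second contribution is to establish the cost and the limits of exactness. We find all exact rules that use only $N(t)$, and the best of them for sampling and for averaging. We show that counting work recovers almost all of the discarded half of the path. We also show that in the unrestricted timing model of \citet{MSL}, on a continuous state space, no black-box procedure is exact unless it returns one of its inputs. This holds for any number of chains.

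Several other anytime algorithms are known. \citet{APT} apply the multiple chain construction to parallel tempering. They carry each unfinished move across the deadline, which is valid in real-time equilibrium and needs homogeneous timing and at least two chains per processor. \citet{Paige} give an asynchronous form of SMC based on a random schedule. Recently, \citet{Herold} bound the effect of a deadline on an asynchronous importance sampler, and \citet{Reia} compute the residual bias in parallel simulations of absorbing processes.

Exact results at a finite budget are classical for independent replications \citep{Heidelberger,GH}, and are applied by \citet{Jacob} to independent pairs of coupled chains. They rest on the exchangeability of the completed replications. They are the closest antecedent of our argument, which shows that invariance under a single permutation, reversal, is enough.

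Reversal is also the standard tool for samplers that choose their own path length. These typically grow the path in both directions \citep{Neal,HG,Betancourt}, or account for the stopping rule in an acceptance probability \citep{TM}; see \citet{ALL} for a general treatment. \citet{CPS} select from a two-sided stopped path with triangular weights, similar to one of the rules in Section~\ref{sec:cost}. Laying weights end to end to obtain invariance without detailed balance appears in \citet{ST}. We are not aware of an earlier statement of the midpoint or median identities below.

Section~\ref{sec:framework} sets out the framework and main results, with proofs in Appendix~\ref{sec:proofs}. Section~\ref{sec:methods} derives algorithms, and Section~\ref{sec:examples} works through two small examples. Section~\ref{sec:discussion} discusses limitations, and Section~\ref{sec:conclusion} concludes.

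\section{Framework}\label{sec:framework}

Let $(X_n)_{n\geq0}$ be a Markov chain on a standard Borel space $\X$, with kernel $\kappa(\dd x'\mid x)$ and invariant distribution $\pi$. The step from $X_n$ to $X_{n+1}$ takes an amount of work $H_n\geq0$. As in \citet{MSL}, the pair $(X_{n+1},H_n)$ is drawn from a joint kernel $\kappa(\dd x',\dd h\mid X_n)$. We also allow a start-up cost $A_0\geq0$, conditionally independent of the rest of the run given $X_0$. The work done when $X_n$ is complete is
\[
A_n:=A_0+H_0+\dots+H_{n-1}.
\]
We assume that each $A_n$ is finite and that $A_n\to\infty$. The joint kernel and start-up cost together are called an \emph{implementation} of $\kappa$.

Let $B(t)<\infty$ be the work that the machine delivers by real time $t$. This may be any non-negative, non-decreasing random process that is independent of the chain, its costs and any auxiliary random numbers. The homogeneous model is $B(t)=t$. The number of completed steps is
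\[
N(t):=\max\bigl(\{0\}\cup\{n:A_n\leq B(t)\}\bigr).
\]

We call an implementation \emph{balanced} if, when $X_0\sim\pi$,
\begin{equation}
(X_0,X_1,A_1)\overset{d}{=}(X_1,X_0,A_1).\label{eq:balance}
\end{equation}
This is detailed balance with the cost included: producing a pair of states takes the same work, in distribution, from either end. Section~\ref{sec:mh} shows that it holds for Metropolis--Hastings with arbitrary evaluation costs.

\begin{thm}\label{thm:midpoint}
If the implementation is balanced and $X_0\sim\pi$, then $X_{\lceil N(t)/2\rceil}\sim\pi$ for every $t\geq0$. The same is true conditionally on $B$.
\end{thm}

The reason is short. The reported state changes from $X_j$ to $X_{j+1}$ when the path $X_{0:2j+1}$ is completed. These are the two central states of that path. Reversing the path exchanges them and does not alter its chance of meeting the deadline. The change therefore has no effect on the distribution of the output.

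The same idea works for weighted paths, and without the Markov property. Given a measurable $w:\X\to(0,\infty)$, put $W_i:=w(X_0)+\dots+w(X_i)$. With $U$ uniform on $(0,1)$ and independent of everything else, define the \emph{median} of $X_{0:N}$ to be $X_D$, where
\begin{equation}
D:=\min\bigl\{i:W_i>\tfrac12(UW_0+W_N)\bigr\}.\label{eq:median}
\end{equation}
In words, lay the weights end to end, start at a uniform point of the first, and go half way to the far end.

\begin{thm}[Optional stopping]\label{thm:median}
Let $(X_n)_{n\geq0}$ be any random sequence in $\X$, and let $N\geq0$ be a finite random integer. Suppose that for every $n\geq1$ the measure
\[
Q_n(S):=\E\bigl[w(X_0)^{-1}\,\I\{X_{0:n}\in S,\ N\geq n\}\bigr]
\]
on $\X^{n+1}$ is invariant under $(x_0,\dots,x_n)\mapsto(x_n,\dots,x_0)$. Then $X_D$ has the same distribution as $X_0$.
\end{thm}

If $w\equiv1$, then $D=\lceil N/2\rceil$. If $N\equiv1$, then $D=1$ with probability $\min\{1,w(X_1)/w(X_0)\}$, which is the Metropolis rule. The criterion need not concern time. For example, a stationary reversible chain may be run until just before its $k$th change of state, or until just before its path exceeds a given diameter. Provided that it stops, its midpoint is stationary.

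One common timing model, used in the simulation study of \citet{MSL}, needs no start-up cost at all.

\begin{cor}\label{cor:hold}
Let $\kappa$ be $\pi$-reversible, let $A_0=0$, and let $H_n$ be conditionally independent of $X_{n+1}$ given $X_n$. If $X_0\sim\pi$, then $X_{\lfloor N(t)/2\rfloor}\sim\pi$ for every $t\geq0$.
\end{cor}

\subsection{Convergence}

An anytime algorithm should also improve when given more time. The next result shows that the midpoint does so out of equilibrium. It assumes neither balance nor reversibility, so it also covers the case where \eqref{eq:balance} fails. Work is measured in whole units, such as clock cycles, and $\|\cdot\|$ is the norm of $L^2(\pi)$.

\begin{thm}\label{thm:mixing}
Let $A_0$ and the $H_n$ be integer valued. Suppose that for some $\gamma\in(0,1]$ we have $\|\kappa\phi\|^2\leq(1-\gamma)\|\phi\|^2$ whenever $\pi(\phi)=0$. Let $X_0\sim\nu$ with $\chi:=\|\dd\nu/\dd\pi\|<\infty$, and let $B(t)=b$ be a fixed integer. Then, for every integer $m\geq1$ and measurable $S\subseteq\X$,
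\[
\bigl|\Prob(X_{\lceil N(t)/2\rceil}\in S)-\pi(S)\bigr|
\leq\Prob(A_{2m-1}>b)+\frac{150\,\chi}{\gamma}\bigl(1+\log(b+1)\bigr)\,e^{-\gamma m/36}.
\]
\end{thm}

Up to logarithms, it is enough that the budget allows a number of steps of order $1/\gamma$, as for an uninterrupted chain. If the costs have an exponential moment that is bounded over states, then taking $m$ to be a small multiple of $b$ makes the error exponentially small in $b$.

\subsection{The cost of exactness}\label{sec:cost}

A \emph{weighting rule} is a family of probability vectors $p_n=(p_{n,0},\dots,p_{n,n})$, $n\geq0$. It may be used to draw one state from the completed path, or to average over that path. We call it \emph{exact} if
\[
\E\sum_{i=0}^{N(t)}p_{N(t),i}\,f(X_i)=\pi(f)
\]
for every balanced implementation started from its target, every $B$ and $t$, and every bounded $f$. Write $c_*:=1/\arctan1\approx1.273$, that is, four over pi.

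\begin{thm}\label{thm:rules}
(a) With the convention $p_{n-1,n}=0$, a weighting rule is exact if and only if
\begin{equation}
p_{n,i}+p_{n,n-i}=p_{n-1,i}+p_{n-1,n-i}\qquad\text{for all }n\geq1,\ 0\leq i\leq n.\label{eq:flow}
\end{equation}
(b) Every exact rule satisfies $\sum_{n<m}\sum_i i\,p_{n,i}\leq\sum_{n<m}\lceil n/2\rceil$ for all $m\geq1$.

\noindent(c) Every exact rule satisfies $\limsup_n n\sum_ip_{n,i}^2\geq c_*$. The rule
\begin{equation}
p_{n,i}=c_*\Bigl(\arctan\frac{i+1}{n+1-i}-\arctan\frac{i}{n+1-i}\Bigr)\label{eq:arctan}
\end{equation}
is exact, and has $n\sum_ip_{n,i}^2\to c_*$.
\end{thm}

The ordinary average fails \eqref{eq:flow}, while the triangular weights $p_{n,i}\propto n+1-i$ satisfy it. Part (a) thus carries exact unbiasedness under a budget from independent replications to stationary reversible chains. Part (b) says that no exact rule travels further than the midpoint, in total over the first $m$ path lengths.

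Part (c) gives the price in variance. For independent samples and fixed $n$, the variance of the weighted average is proportional to $\sum_ip_{n,i}^2$, so a factor of $c_*$ cannot be avoided. For a stationary chain with absolutely summable autocovariances, the weights \eqref{eq:arctan} multiply the usual asymptotic variance by exactly $c_*$.

Weighting rules use nothing but $N(t)$. More can be achieved if work is counted, so that $b=B(t)$ and the completed $A_n$ are known at the deadline. On a machine of constant speed, a clock is enough. Suppose also that $A_0=g(X_0)$, and that $g(X_i)$ is recorded for each completed state. The cost of the segment $(i,j)$, had the run started at $X_i$, is then known:
\[
A(i,j):=g(X_i)+A_j-A_i .
\]
Fix $\eta>0$, draw $V$ uniformly on $(0,1)$, and let $\mathcal{G}:=\{\lceil e^{\eta(k+V)}\rceil:k=0,1,\dots\}$. Call a segment $(i,j)$ \emph{eligible} if $j-i\in\mathcal{G}$ and $e^{-\eta}b<A(i,j)\leq b$. Set $J=n$ if $(0,n)$ is eligible and no segment $(0,j)$ or $(j,n)$ with $0<j<n$ is eligible. There is at most one such $n$, and it is at most $N(t)$. If there is none, set $J=0$. The check from the far end is in the spirit of delayed rejection \citep{TM}.

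\begin{thm}\label{thm:metered}
Let the implementation be balanced, with $A_0=g(X_0)$ and $X_0\sim\pi$. For every $b$ we have $(X_0,X_J)\overset{d}{=}(X_J,X_0)$, and in particular $X_J\sim\pi$. Suppose further that the chain is ergodic and $\bar h:=\E[H_0]\in(0,\infty)$. Then there are integers $n_b>e^{-\eta}b/\bar h$, random only through $V$, such that $\Prob(J=n_b)\to1$ as $b\to\infty$.
\end{thm}

Since about $b/\bar h$ steps are completed, this rule is exact at every deadline and, for small $\eta$ and large $b$, keeps almost the whole path. With high probability it agrees with a run whose length was fixed in advance by someone who knew $\bar h$.

\subsection{Some assumption on timing is needed}

Fix $\pi$, $\kappa$, a deadline $t$ and $\epsilon>0$, and take $B(t)=t$. A \emph{timing} is any joint kernel with marginal $\kappa$ such that $H>\epsilon$ and $\sup_x\E[H\mid x]<\infty$. This is the model of \citet{MSL}.

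A \emph{black-box procedure} receives a fixed finite number of independent draws from $\pi$. It may call the joint kernel from any state that it holds, with one call running at a time, and it may suspend or abandon calls. It learns the result of a call only on completion. At time $t$ it returns an input or the result of a completed call. It may randomise, and it may know $\pi$, $\kappa$ and $t$, but it is not told the timing.

\begin{thm}\label{thm:impossible}
Suppose that $\kappa(\{y\}\mid x)=0$ whenever $y\neq x$. If the output of a black-box procedure has distribution $\pi$ under every timing, then under every timing it is almost surely equal to one of the inputs.
\end{thm}

The hypothesis holds for any Metropolis--Hastings kernel on $\mathbb{R}^d$ whose proposal has a Lebesgue density. The theorem applies to each state reported by the multiple chain construction, so no change of schedule can make that construction exact for all timings while still moving its chains.

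\section{Methods}\label{sec:methods}

\subsection{Metropolis--Hastings}\label{sec:mh}

A Metropolis--Hastings step from $x$ proposes some $y$ and \emph{evaluates} it. By this we mean everything computed from $y$ alone, such as its density and gradient, which is stored if $y$ is accepted. Let the cost of evaluating $y$ have an arbitrary distribution $\tau(\cdot\mid y)$. Call the rest of the work the \emph{overhead}. Its distribution may depend on the unordered pair $\{x,y\}$ and on whether the move is accepted. Costs are conditionally independent given the proposals, the decisions and $X_0$.

\begin{algorithm}[ht]
\begin{enumerate}
\item Evaluate the initial state $X_0$, even if the result is already known.
\item Run Metropolis--Hastings from $X_0$ until interrupted. Let $N$ be the number of completed steps, with $N=0$ if the interruption comes during step 1.
\item Return $X_{\lceil N/2\rceil}$.
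\end{enumerate}
\caption{Anytime Metropolis--Hastings.\label{alg:mh}}
\end{algorithm}

\begin{prop}\label{prop:mh}
The implementation in Algorithm~\ref{alg:mh} is balanced. The algorithm therefore leaves $\pi$ invariant at every deadline.
\end{prop}

Only the second half of the path needs to be stored. To use Theorem~\ref{thm:metered}, append to each state the cost of its evaluation, and let $g$ return that cost. The extended chain is again Metropolis--Hastings, with the same acceptance probability.

Pseudomarginal methods \citep{AR} are Metropolis--Hastings algorithms for a pair $(\theta,u)$, where $u$ holds the random numbers used by the likelihood estimator. Step 1 then reruns the estimator with the stored $u$, or with its seed. This covers particle marginal Metropolis--Hastings \citep{ADH}, the usual move in SMC$^2$ \citep{CJP}.

\subsection{Hamiltonian Monte Carlo}

Theorem~\ref{thm:median} allows a single Hamiltonian trajectory to be interrupted. Let $\pi$ have a positive differentiable density on $\mathbb{R}^d$, and put $\mathcal{E}(q,p):=-\log\pi(q)+|p|^2/2$. Let $\Phi$ be the leapfrog map and let $\iota(q,p):=(q,-p)$. We use only that $\Phi$ preserves volume and that $\Phi^{-1}=\iota\circ\Phi\circ\iota$.

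Evaluating a position $q$ has a conditionally independent cost with distribution $\tau(\cdot\mid q)$. The work $A_n$ is the cost of evaluating $q_0,\dots,q_n$, plus an overhead depending only on $n$. Following \citet{HG}, say that a pair $i<j$ makes a \emph{U-turn} if $(q_j-q_i)\cdot p_i<0$ or $(q_j-q_i)\cdot p_j<0$.

\begin{algorithm}[ht]
\begin{enumerate}
\item Draw $p_0\sim\mathcal{N}(0,I)$ and evaluate $q_0$.
\item Compute $(q_n,p_n)=\Phi^n(q_0,p_0)$ for $n=1,2,\dots$, until interrupted or until some pair makes a U-turn. Let $N$ be the largest completed $n$ with no U-turn among $0,\dots,n$, or $0$ if there is none.
\item Return $q_D$, with $D$ given by \eqref{eq:median} for the weights $\exp(-\mathcal{E}(q_i,p_i))$.
\end{enumerate}
\caption{Anytime Hamiltonian Monte Carlo.\label{alg:hmc}}
\end{algorithm}

\begin{prop}\label{prop:hmc}
Algorithm~\ref{alg:hmc} leaves $\pi$ invariant at every deadline, with or without the U-turn test.
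\end{prop}

There is no backward integration, no doubling and no separate accept--reject step. The median corrects at once for the integration error, the U-turn test and the deadline.

\subsection{SMC and parallel tempering}

Consider an SMC sampler \citep{DDJ} for targets $\pi_v=g_v\pi_{v-1}/z_v$, $v=1,\dots,T$. Here $g_v>0$ and $z_v=\pi_{v-1}(g_v)<\infty$, and the normalising constant is $Z:=\prod_vz_v$.

\begin{algorithm}[ht]
\begin{enumerate}
\item Draw $x_0^1,\dots,x_0^K$ independently from $\pi_0$, and set $\hat Z_0=1$.
\item For $v=1,\dots,T$:
\begin{enumerate}
\item Set $\hat Z_v=\hat Z_{v-1}K^{-1}\sum_kg_v(x_{v-1}^k)$.
\item Draw $K$ particles independently from $x_{v-1}^{1:K}$, with weights $g_v(x_{v-1}^k)$.
\item Give each particle its own time slot on some processor. Move it by Algorithm~\ref{alg:mh} or~\ref{alg:hmc}, with target $\pi_v$, until the slot ends. Call the results $x_v^{1:K}$.
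\end{enumerate}
\end{enumerate}
\caption{SMC with exact anytime moves.\label{alg:smc}}
\end{algorithm}

We assume that the amounts of work delivered in the slots are independent of all other randomness in the algorithm. This holds if the slots are fixed intervals of real time. It also holds if they have fixed lengths and each processor has its own constant speed.

\begin{prop}\label{prop:smc}
For every $K\geq1$, all slot lengths and every bounded $f$, the estimator $\hat Z_TK^{-1}\sum_kf(x_T^k)$ has expectation $Z\pi_T(f)$. If the $g_v$ are bounded, its variance is at most $(T+1)K^{-1}\|f\|_\infty^2\prod_v\|g_v\|_\infty^2$.
\end{prop}

In particular $\hat Z_T$ is unbiased, and the method is consistent as processors are added with the slot length held fixed.

In parallel tempering, each replica can likewise run Algorithm~\ref{alg:mh} between prescribed exchange times. Given the work delivered, these moves are independent invariant kernels, so the product target is preserved. One chain per processor is enough, and every chain is available for every exchange.

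\section{Examples}\label{sec:examples}

The two examples below can be checked by hand.

\subsection{A state that stalls the computation}

Consider the simple random walk on the cycle $\{0,1,2,3\}$, started uniformly. Suppose that evaluating state $0$ never finishes, and that we wait until the computation stalls. If $\sigma$ is the hitting time of $0$, then $N=\max\{\sigma-1,0\}$. The last completed state is never $2$.

The event $\{N\geq n\}$ says that $X_{0:n}$ avoids $0$, so Theorem~\ref{thm:median} applies, and the midpoint $X_{\lfloor\sigma/2\rfloor}$ should be uniform. From state $1$ or $3$ we have $\sigma=2k+1$ with probability $2^{-k-1}$, for $k\geq0$. From state $2$ we have $\sigma=2k+2$ with the same probability. In both cases the midpoint is $2$ exactly when $k$ is odd, which has probability $1/3$. So the midpoint is $2$ with probability $\frac34\cdot\frac13=\frac14$. It is $0$ exactly when $X_0=0$, and states $1$ and $3$ are symmetric.

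For comparison, run the two-chain construction from independent uniform states, charging each step for the state that it produces. Let state $0$ cost more than $t\geq1$, and let the others cost $1$. State $0$ is reported only if the first step stalls and the waiting chain began at $0$. This has probability $1/16$.

\subsection{Unequal weights}

Place states $1,2,3$ on a line, with $w(x)=x$ and $\pi=(1,2,3)/6$. From $X_0\sim\pi$, choose a direction by a fair coin, walk to the end of the line and take the median. The transition matrix is
\[
\begin{pmatrix}1/2&0&1/2\\1/4&1/4&1/2\\0&1/2&1/2\end{pmatrix},
\]
which leaves $\pi$ invariant. It moves from $1$ to $3$ but never from $3$ to $1$, so the median kernel need not satisfy detailed balance.

\section{Discussion}\label{sec:discussion}

Exactness does not ensure progress. A state whose evaluation exceeds the budget is never left, and so is never entered. When an anytime kernel is applied repeatedly, budgets must at least sometimes be long enough for the expensive states. The midpoint also keeps only half of the completed steps and pays for one extra evaluation. With many chains per processor, the construction of \citet{MSL} wastes less work, and it may be preferred where a small bias is acceptable. We have made no empirical comparison.

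The model of the machine allows any variation in speed that is unrelated to the chain and affects all work alike. It does not cover a disturbance that slows some states more than others, or a user who inspects the path and interrupts by an asymmetric criterion. On real hardware, balance will hold only as well as the overhead is symmetric, although a known asymmetry can be removed by padding.

Finally, Algorithm~\ref{alg:smc} places deadlines on moves only. With likelihood tempering, the weights come from stored likelihood values, so every evaluation after initialisation lies within a slot. In other settings the weighting step may still take a variable time.

\section{Conclusion}\label{sec:conclusion}

The middle of a reversible path keeps its stationary distribution under any symmetric stopping criterion, and for a balanced implementation a real-time deadline is such a criterion. This gives anytime MCMC kernels that are exact at every budget, use one chain, and need no knowledge of evaluation costs or processor speed. The price is a constant factor, which we have determined for rules that use only the step count, and which can be brought arbitrarily close to one for long budgets when work is counted.

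\appendix
\section{Proofs}\label{sec:proofs}

We begin with Theorem~\ref{thm:median}, from which Theorem~\ref{thm:midpoint} follows.

\begin{proof}[Proof of Theorem~\ref{thm:median}]
Fix a bounded measurable $f$. For a path $x_{0:n}$, write $w_i=w(x_i)$, $W_i=w_0+\dots+w_i$ and $W_{-1}=0$. Let $F(s):=f(x_i)$ for $W_{i-1}\leq s<W_i$. The expectation over $U$ of $f$ at the median of this path is
\[
m_n(x_{0:n}):=\frac1{w_0}\int_0^{w_0}F\Bigl(\frac{s+W_n}2\Bigr)\dd s ,
\]
and $m_0(x_0)=f(x_0)$. For $n\geq1$ define
\[
\Delta_n(x_{0:n}):=w_0\bigl(m_n(x_{0:n})-m_{n-1}(x_{0:n-1})\bigr),\qquad
\Psi(z):=\int_0^zF\Bigl(\frac{r+W_n}2\Bigr)\dd r\quad(|z|\leq W_n).
\]
Then $w_0m_n=\Psi(w_0)$. Since $W_{n-1}=W_n-w_n$, we also have $w_0m_{n-1}=\Psi(w_0-w_n)-\Psi(-w_n)$. Hence
\[
\Delta_n=\Psi(w_0)+\Psi(-w_n)-\Psi(w_0-w_n).
\]
Reversing the path replaces $F(s)$ by $F(W_n-s)$, except at finitely many points, and so replaces $\Psi(z)$ by $-\Psi(-z)$. It also exchanges $w_0$ and $w_n$. It therefore turns $\Delta_n$ into
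\[
-\Psi(-w_n)-\Psi(w_0)+\Psi(w_0-w_n)=-\Delta_n .
\]
As $|\Delta_n|\leq2w_0\|f\|_\infty$, the function $\Delta_n$ is $Q_n$-integrable. By the symmetry of $Q_n$,
\[
\E\bigl[\bigl(m_n(X_{0:n})-m_{n-1}(X_{0:n-1})\bigr)\I\{N\geq n\}\bigr]=\int\Delta_n\,\dd Q_n=0 .
\]
Summing over $n=1,\dots,k$ gives $\E[m_{N\wedge k}(X_{0:N\wedge k})]=\E[f(X_0)]$. By bounded convergence, the left side tends to $\E[m_N(X_{0:N})]=\E[f(X_D)]$ as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:midpoint}]
We first show that, for every $n$,
\begin{equation}
(X_0,\dots,X_n,A_n)\overset{d}{=}(X_n,\dots,X_0,A_n).\label{eq:path}
\end{equation}
Fix $s\geq0$. Define a finite measure $\mu$ and an operator $L$ on bounded functions by
\[
\mu(\dd x):=\E[e^{-sA_0}\mid X_0=x]\,\pi(\dd x),\qquad
L\phi(x):=\int e^{-sh}\phi(x')\,\kappa(\dd x',\dd h\mid x).
\]
For bounded $f_0,\dots,f_n$, regarded as multiplication operators, the Markov property gives
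\[
\E\Bigl[e^{-sA_n}\prod_{i=0}^nf_i(X_i)\Bigr]=\langle1,f_0Lf_1L\cdots Lf_n1\rangle_\mu .
\]
For $n=1$, condition \eqref{eq:balance} shows that $\langle\phi,L\psi\rangle_\mu=\langle L\phi,\psi\rangle_\mu$. Moving the operators across one at a time shows that the right side is unchanged when $f_0,\dots,f_n$ are reversed. Uniqueness of Laplace transforms gives \eqref{eq:path}.

Now condition on $B$. For $n\geq1$ we have $\{N(t)\geq n\}=\{A_n\leq B(t)\}$. By \eqref{eq:path}, Theorem~\ref{thm:median} applies with $w\equiv1$. In that case $D=\lfloor(U+N(t)+1)/2\rfloor=\lceil N(t)/2\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hold}]
Let $N':=\max\{N(t)-1,0\}$. For $n\geq1$ we have $\{N'\geq n\}=\{H_0+\dots+H_n\leq B(t)\}$. Given $X_{0:n}$, the variables $H_0,\dots,H_n$ are independent, and the distribution of $H_i$ is a fixed function of $X_i$. The conditional probability that $N'\geq n$ is thus symmetric in $X_0,\dots,X_n$. Since the chain is reversible, Theorem~\ref{thm:median} applies with $w\equiv1$. Finally, $\lceil N'/2\rceil=\lfloor N(t)/2\rfloor$.
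\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
Work in complex $L^2(\pi)$. For $z$ on the unit circle, let $L\phi(x):=\int z^h\phi(x')\,\kappa(\dd x',\dd h\mid x)$. Then $|L\phi|\leq\kappa|\phi|$ pointwise, so $\|L\|\leq1$.

\emph{Step 1: $L^j$ is close to an operator of rank at most one.} We use the standard device of bounding a second singular value through areas. Let $\phi_1,\phi_2$ be orthonormal, and let $\phi=\zeta_1\phi_1+\zeta_2\phi_2$ with $(\zeta_1,\zeta_2)$ uniform on the unit sphere of $\mathbb{C}^2$. Since $|\zeta_1|^2$ is uniform on $[0,1]$, we have $\E|\zeta_1|=2/3$. By unitary invariance and Jensen's inequality,
\[
\E\,\pi(|\phi|)=\tfrac23\,\pi\Bigl(\sqrt{|\phi_1|^2+|\phi_2|^2}\Bigr)\leq\tfrac23\sqrt2 .
\]
So every two-dimensional subspace contains a unit vector $\phi$ with $\pi(|\phi|)^2\leq8/9$. For this vector,
\[
\|L\phi\|^2\leq\bigl\|\kappa|\phi|\bigr\|^2\leq\pi(|\phi|)^2+(1-\gamma)\bigl(1-\pi(|\phi|)^2\bigr)\leq1-\gamma/9=:\rho^2 .
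\]
Define the area of a pair of vectors as the square root of their Gram determinant. Completing $\phi$ to an orthonormal basis of the subspace shows that $L$ multiplies every area by at most $\rho$. Hence $L^j$ multiplies every area by at most $\rho^j$.

Let $P$ be the spectral projection of $(L^j)^*L^j$ for the interval $(\rho^j,\infty)$. If $P$ had rank at least two, an orthonormal pair in its range would be mapped by $L^j$ to a pair of area greater than $\rho^j$. So $R:=L^jP$ has rank at most one, $\|R\|\leq1$, and
\[
\|L^j-R\|\leq\rho^{j/2}\leq e^{-\gamma j/36}=:\delta_j .
\]

\emph{Step 2: a commutator bound.} Let $f:=\I_S-\frac12$, let $M$ be multiplication by $f$, and let $C:=LM-ML$. Then $\|M\|\leq\frac12$ and $\|C\|\leq1$, so $\|L^jCL^j-RCR\|\leq2\delta_j$. As $R$ has rank at most one,
\[
RCR=\tr(RC)\,R,\qquad\tr(RC)=\tr\bigl((RL-LR)M\bigr).
\]
The operator $RL-LR=(R-L^j)L-L(R-L^j)$ has rank at most two and norm at most $2\delta_j$. Thus $|\tr(RC)|\leq2\delta_j$, and $\|L^jCL^j\|\leq4\delta_j$.

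\emph{Step 3: Fourier inversion.} Let $u(x):=(\dd\nu/\dd\pi)(x)\,\E[z^{A_0}\mid X_0=x]$, so that $\|u\|\leq\chi$. By the Markov property and Step 2,
\[
\bigl|\E\bigl[z^{A_{2j+1}}\bigl(f(X_{j+1})-f(X_j)\bigr)\bigr]\bigr|=\bigl|\pi(u\,L^jCL^j1)\bigr|\leq4\chi\delta_j .
\]
For an integer $a\geq0$, the indicator $\I\{a\leq b\}$ is the average of $z^a\sum_{k=0}^bz^{-k}$ over the unit circle. If $z$ is at angle $\theta\in[-\frac12,\frac12]$, measured in full turns, the sum has modulus at most $\min\{b+1,1/(2|\theta|)\}$. Its average modulus is therefore at most $1+\log(b+1)$, and
\begin{equation}
\bigl|\E\bigl[\bigl(f(X_{j+1})-f(X_j)\bigr)\I\{A_{2j+1}\leq b\}\bigr]\bigr|\leq4\chi\bigl(1+\log(b+1)\bigr)\delta_j .\label{eq:term}
\end{equation}

\emph{Step 4: summation.} With $D=\lceil N(t)/2\rceil$,
\[
f(X_{D\vee m})=f(X_m)+\sum_{j\geq m}\bigl(f(X_{j+1})-f(X_j)\bigr)\I\{A_{2j+1}\leq b\}.
\]
The partial sums are bounded, so expectations may be taken term by term. Now use \eqref{eq:term} together with
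\[
\sum_{j\geq m}\delta_j\leq\frac{37}{\gamma}\,\delta_m,\qquad
|\E f(X_m)-\pi(f)|\leq\chi\delta_m,\qquad
|f(X_D)-f(X_{D\vee m})|\leq\I\{A_{2m-1}>b\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
(a) Put $d_{n,i}:=p_{n,i}-p_{n-1,i}$, so that \eqref{eq:flow} reads $d_{n,i}=-d_{n,n-i}$. Writing $N=N(t)$,
\begin{equation}
\sum_{i=0}^Np_{N,i}f(X_i)=f(X_0)+\sum_{n\geq1}\I\{N\geq n\}\sum_{i=0}^nd_{n,i}f(X_i),\label{eq:telescope}
\end{equation}
and the partial sums are bounded. If \eqref{eq:flow} holds at $n$, the $n$th term has mean zero by \eqref{eq:path}. This proves sufficiency.

Conversely, let the rule be exact, and suppose that \eqref{eq:flow} holds at all indices below $n$. For $0<\beta<\alpha<\frac12$ let
\[
L:=\frac\alpha5\begin{pmatrix}4&2\\2&1\end{pmatrix}+\frac\beta5\begin{pmatrix}1&-2\\-2&4\end{pmatrix}.
\]
This matrix is symmetric, with positive entries and row sums below one. The display is its spectral decomposition, so the first entry of $L^i1$ is $e_i:=(6\alpha^i-\beta^i)/5$.

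Extend $L$ to a kernel on $\{1,2,3\}$ as follows. From $x\in\{1,2\}$, send the remaining mass to $3$. Set $\kappa(x\mid3)=\kappa(3\mid x)/2$, and otherwise hold at $3$. This kernel is reversible for $\pi=(\frac14,\frac14,\frac12)$. Take $A_k=\sum_{i\leq k}c(X_i)$ with $c=(1,1,2)$, which is balanced, and take $B(t)=n+1$. Then $N\leq n$, with equality exactly when $X_{0:n}$ avoids $3$.

Apply \eqref{eq:telescope} with $f=\I_{\{1\}}$. The terms below $n$ have mean zero, so exactness forces the $n$th term to have mean zero. By reversibility, and since $\sum_id_{n,i}=0$,
\[
0=\sum_id_{n,i}\,e_ie_{n-i}=-\frac6{25}\sum_i(d_{n,i}+d_{n,n-i})\,\alpha^i\beta^{n-i}.
\]
This holds for an open set of $(\alpha,\beta)$, so \eqref{eq:flow} holds at $n$.

(b) Condition \eqref{eq:flow} describes a symmetric unit flow on the quadrant $\mathbb{N}^2$. We test it against potentials, as in the theory of electrical networks \citep[Chapter~2]{LP}. For a symmetric function $h$ on $\mathbb{N}^2$, let $s_n:=\sum_ip_{n,i}\,h(i,n-i)$. By symmetry and \eqref{eq:flow}, $s_{n+1}=\sum_ip_{n,i}\,h(i,n+1-i)$. Hence
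\begin{equation}
s_{n+1}-s_n=\sum_{i=0}^np_{n,i}\bigl(h(i,n+1-i)-h(i,n-i)\bigr).\label{eq:potential}
\end{equation}
Taking $h(a,b)=ab$ gives
\[
\sum_{n<m}\sum_ii\,p_{n,i}=s_m\leq\lfloor m^2/4\rfloor=\sum_{n<m}\lceil n/2\rceil .
\]

(c) Let $r(u):=(1-u)/(u^2+(1-u)^2)$. Averaging over $u$ and $1-u$,
\[
\int_0^1r(u)^2\,\dd u=\frac12\int_0^1\frac{\dd u}{u^2+(1-u)^2}=\frac1{c_*}.
\]
Take $h(a,b)=\frac12\log(a^2+b^2)$ and $n\geq1$. Then $s_n=\log n+O(1)$, and the difference in \eqref{eq:potential} is $r(i/n)/n+O(n^{-2})$, uniformly in $i$. Suppose that $n\sum_ip_{n,i}^2\leq v$ for all large $n$. The Cauchy--Schwarz inequality gives
\[
s_{n+1}-s_n\leq\bigl(\sqrt{v/c_*}+o(1)\bigr)/n .
\]
Summing over $n$ shows that $v\geq c_*$.

For the rule \eqref{eq:arctan}, write $\vartheta(a,b):=c_*\arctan(a/b)$, with $\vartheta(a,0)=2$ for $a>0$. Using $\vartheta(a,b)+\vartheta(b,a)=2$, both sides of \eqref{eq:flow} equal $\vartheta(i+1,n-i)-\vartheta(i,n+1-i)$. The weights are positive and $p_{0,0}=1$. Summing \eqref{eq:flow} over $i$ then shows that each $p_n$ is a probability vector. Finally, $p_{n,i}=c_*r(i/n)/n+O(n^{-2})$ uniformly in $i$, so $n\sum_ip_{n,i}p_{n,i+k}\to c_*$ for each fixed $k\geq0$. The case $k=0$ completes the proof. The remaining cases, with dominated convergence, give the variance statement that follows the theorem.
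\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metered}]
Let $S_k:=g(X_k)+H_k$. Given the states, the $S_k$ are independent, and the distribution of $S_k$ is a fixed function of $(X_k,X_{k+1})$. By \eqref{eq:balance}, the chain is reversible and this function is almost surely symmetric in its two arguments. So the distribution of $(X_0,S_0,X_1,\dots,S_{n-1},X_n)$ is invariant under reversal. Since
\[
A(i,j)=\sum_{k=i}^{j-1}S_k-\sum_{k=i+1}^{j-1}g(X_k),
\]
reversal exchanges $A(i,j)$ and $A(n-j,n-i)$.

Condition on $V$. Let $F_n$ be the event that no $(0,j)$ with $0<j<n$ is eligible, and $F_n'$ the event that no $(j,n)$ with $0<j<n$ is eligible. Reversal exchanges $F_n$ and $F_n'$, and preserves the eligibility of $(0,n)$. It therefore preserves $\{J=n\}$, so $\Prob(X_0\in\dd x,\,X_n\in\dd y,\,J=n)$ is symmetric for each $n\geq1$. On $\{J=0\}$ we have $X_J=X_0$. This proves the first claim.

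For large $b$, exactly one number $x_b$ of the form $e^{\eta(k+V)}$ lies in $(e^{-\eta}b/\bar h,\,b/\bar h]$. It equals $e^{-\eta V'}b/\bar h$, with $V'$ uniform on $[0,1)$. Let $n_b:=\lceil x_b\rceil$ and $n_b':=\lceil e^{-\eta}x_b\rceil$. Every element of $\mathcal{G}$ below $n_b$ is at most $n_b'$.

By the ergodic theorem, $A_n/n\to\bar h$ almost surely. Fix $\xi\in(0,\frac12)$. Uniformly over $V'\in[\xi,1-\xi]$, it follows that
\[
\Prob\bigl(A_{n_b'}\leq e^{-\eta}b<A_{n_b}\leq b\bigm|V\bigr)\to1 .
\]
On this event, $(0,n_b)$ is eligible and $F_{n_b}$ holds. By reversal, $F_{n_b}'$ has the same conditional probability as $F_{n_b}$. Hence $\liminf_b\Prob(J=n_b)\geq1-2\xi$, and $\xi$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Fix a timing and consider a run under it. Let $Y$ be the output and $\mathcal{I}$ the set of inputs. Let $\mathcal{Z}$ be the set of results of completed calls that differ from the state at which the call was made. At most $t/\epsilon$ calls complete, so $\mathcal{Z}$ is finite. A call from $x$ lands in the finite set $\mathcal{I}\setminus\{x\}$ with probability zero. Hence $\mathcal{Z}\cap\mathcal{I}=\emptyset$ almost surely.

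For a measurable set $S$, define a second timing by adding $t$ to the duration of every transition $x\to y$ with $y\neq x$ and $y\in S$. Run the procedure under this timing with the same inputs and random numbers, and call its output $Y_S$. The two runs coincide unless $\mathcal{Z}$ meets $S$. No modified transition completes in the second run, so $Y_S\in S$ implies $Y_S\in\mathcal{I}$. Therefore
\[
\pi(S)=\Prob(Y_S\in S\cap\mathcal{I})\leq\Prob(Y\in S\cap\mathcal{I})+\Prob(S\text{ meets both }\mathcal{I}\text{ and }\mathcal{Z}).
\]
Summing over the cells $S$ of a finite measurable partition of $\X$ gives
\[
1\leq\Prob(Y\in\mathcal{I})+\E\bigl[\text{number of cells meeting both }\mathcal{I}\text{ and }\mathcal{Z}\bigr].
\]
Since $\X$ is standard Borel, it has a refining sequence of finite partitions that separates points. Along this sequence the count is bounded by the number of inputs, and is almost surely zero eventually. Hence $\Prob(Y\in\mathcal{I})=1$.
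\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mh}]
Let $q$ be the proposal kernel and $a$ the acceptance probability. On acceptance, $(X_0,X_1)$ has the sub-probability distribution $\pi(\dd x)\,q(\dd y\mid x)\,a(x,y)$. This is symmetric in $x$ and $y$, by the defining property of the Metropolis--Hastings rule \citep{Tierney}. Given acceptance and $(x,y)$, the distribution of $A_1$ is the convolution of $\tau(\cdot\mid x)$, $\tau(\cdot\mid y)$ and the distribution of the overhead. This is also symmetric in $x$ and $y$. On rejection $X_1=X_0$, so exchanging them changes nothing. This proves \eqref{eq:balance}, and Theorem~\ref{thm:midpoint} gives invariance.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hmc}]
Let $q_0\sim\pi$. Take $X_n:=(q_n,\mathcal{E}(q_n,p_n))$ and $w(q,e):=\exp(-e)$. The density of $(q_0,p_0)$ is proportional to $w(X_0)$, so
\[
Q_n(S)\propto\int\I\{X_{0:n}\in S\}\,\Prob(N\geq n\mid q_0,p_0)\,\dd q_0\,\dd p_0 .
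\]
The map $\iota\circ\Phi^n$ preserves Lebesgue measure. It replaces the trajectory $(q_i,p_i)_{i=0}^n$ by $(q_{n-i},-p_{n-i})_{i=0}^n$, and so reverses $X_{0:n}$. It changes neither the existence of a U-turn among $0,\dots,n$ nor the conditional distribution of $A_n$, and so it preserves $\Prob(N\geq n\mid q_0,p_0)$. Thus $Q_n$ is invariant under reversal, and Theorem~\ref{thm:median} gives $q_D\sim\pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smc}]
Condition on the work delivered in every slot. At step $v$, each particle is then moved by its own fixed kernel, which is $\pi_v$-invariant by Proposition~\ref{prop:mh} or~\ref{prop:hmc}. The rest is the usual martingale argument \citep{DM}. Let $M_v$ be the average of these $K$ kernels, and put
\[
G_v\phi:=g_v\,M_v\phi,\qquad\Gamma_v(\phi):=\hat Z_v\,K^{-1}\sum_k\phi(x_v^k).
\]
Given the particles up to step $v-1$, the value $\hat Z_v$ is known, the $x_v^k$ are independent, and $\Gamma_v(\phi)$ has mean $\Gamma_{v-1}(G_v\phi)$. So $\Gamma_v(G_{v+1}\cdots G_Tf)$, $v=0,\dots,T$, is a martingale; integrability follows by first taking $f\equiv1$. Its last value is the estimator. Since $\pi_{v-1}(G_v\phi)=z_v\pi_v(\phi)$, its mean is
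\[
\pi_0(G_1\cdots G_Tf)=Z\pi_T(f).
\]
If the $g_v$ are bounded, each of its $T+1$ values is an average of $K$ conditionally independent terms, each bounded by $\|f\|_\infty\prod_v\|g_v\|_\infty$. Summing the conditional variances gives the stated bound.
\end{proof}

\end{document}
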